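# RATE OF CONVERGENCE FOR FINITE-DIFFERENCE ESTIMATES OF MARKOV CHAINS WITH COMMON RANDOM NUMBERS AND FINITE MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai (1997) showed that finite differences with common random numbers can estimate a steady-state derivative of a finite Markov chain at the rate $N^{-1/3}$, and in general no faster, when the two simulated paths are jointly Markov. We determine what is gained when the simulator has $M$ memory states and each path must keep its exact law. We consider smooth, irreducible, aperiodic chains with a fixed transition graph, and integer costs whose stationary mean $J$ has $J'\ne0$ and $J''\neq0$. The error is the largest root mean square error over run lengths between $N$ and $2N$. For a scalar cost, the best error has order $\max\{(NM)^{-1/3},N^{-1/2}\}$ for all large $N$ and $M$. For a vector of costs, it depends on the number $k$ of rationally independent components of $J'$. If the direction of $J'$ is badly approximable in the smallest rational subspace containing it, the best error has order $N^{-1/3}M^{-(k+1)/(6k)}$ for large $M\le N^{2k/(5k+5)}$. For almost every direction this holds up to a factor $M^{o(1)}$. In particular, the optimal exponent for the stationary distribution of the M/M/1/K queue, $K\ge2$, is different at rational and at typical traffic intensities.

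**Key words.** Markov chain, derivative estimation, common random numbers, coupling, finite memory, Diophantine approximation

**AMS subject classifications.** 60J10, 65C05, 11J13

## 1. Introduction.

A *finite-difference* (FD) estimate of a steady-state derivative compares two simulations of length $N$, run at parameter values $\theta$ and $\theta+\delta$. Its accuracy depends on how the two runs are coupled. Independent runs give the rate $N^{-1/4}$ (Zazanis and Suri (1993); Dai (1997)). With *common random numbers* (CRN), the rate is $N^{-1/2}$ if the sample performance is smooth enough in $\theta$ (Glasserman and Yao (1992); L'Ecuyer and Perron (1994)). Finite Markov chains lack this smoothness. For them, Dai (1997, Theorems 3.2 and 3.3 and Corollary 3.1) proved that suitable CRN schemes attain $N^{-1/3}$, and that every scheme in his class has a cost function for which this rate cannot be improved.

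That lower bound treats the pair of paths as a Markov chain, so the simulator remembers only the two current states. The split coupling of Anderson (2012) and the goal-oriented couplings of Arampatzis and Katsoulakis (2014) are also of this kind. The recent variance expansion of Anderson and Ma (2026, Theorem 4.3) allows any finite state space for the coupled process, but keeps it fixed as $\delta\to0$. An FD estimate, however, only needs each path to have the right law. A simulator with more memory could space the disagreements between the paths evenly, instead of letting them arrive at random.

We ask three questions. (1) How much can $M$ memory states improve the rate $N^{-1/3}$? (2) Can this improvement be attained with exact marginal laws? (3) Does the answer change when one simulation must serve several cost functions? Theorem 2.1 answers them for integer costs, under smoothness and nondegeneracy assumptions. For one cost, the gain is a factor of order $M^{1/3}$ until the error reaches $N^{-1/2}$. For several costs, under a Diophantine condition and for $M$ up to a power of $N$, it is $M^{(k+1)/(6k)}$, where $k$ is the number of rationally independent derivatives. We know of no earlier determination of how the rate depends on memory.

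Some ingredients have precedents. The scalar lower bound is related to the theorem of Aldous and Shepp (1987) that the Erlang law is the least variable phase-type law, and to the $1/M$ bound on the Fano factor of an $M$-state molecular motor (Koza (2002); Barato and Seifert (2015)). Those results concern one count and impose no marginal laws. Keeping a hidden state independent of past output is the idea behind Burke's (1956) theorem, asymmetric numeral systems (Duda (2013)), and randomness recycling (Draper and Saad (2025)). Intertwining matrices of generating functions occur in the theory of finite equivalence of Markov chains (Parry and Tuncel (1981)). Our contributions are the vector lower bound and the exact finite-state couplings that match both lower bounds.

Section 2 defines the model and states the main theorem. Section 3 proves the lower bound and gives a simple example. In section 4 we reduce the design of a simulator to the design of a finite clock, and in section 5 we construct the clocks. Section 6 treats the M/M/1/K queue.

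## 2. Preliminaries.

Let $\mathcal S$ be a set of $d$ states, $P(\theta)$ a transition matrix on $\mathcal S$ with stationary distribution $\pi_\theta$, and $f:\mathcal S\to\mathbb Z^r$ a vector of costs. Put $J(\theta)=\sum_x\pi_\theta(x)f(x)$. We fix $\theta$ and an initial state $x_0$, and assume the following.

**(A1)** Near $\theta$, the matrix $P(\cdot)$ is twice continuously differentiable, irreducible and aperiodic, and its set of positive entries is constant.

**(A2)** $J'(\theta)\ne0$ and $J''(\theta)\ne0$.

We write
$$P=P(\theta),\quad Q=P(\theta+\delta),\quad \pi=\pi_\theta,\quad \Delta=J(\theta+\delta)-J(\theta),\quad v=J'(\theta)/|J'(\theta)|,$$
where $|\cdot|$ is the Euclidean norm. Let $\mathcal E$ be the smallest subspace that contains $v$ and is spanned by integer vectors. Its dimension $k$ is the dimension over $\mathbb Q$ of the span of the components of $J'(\theta)$. Define
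$$\beta=\frac{k+1}{2k}.$$

**(A3)** For some $\varepsilon\in[0,1/(2k)]$ and $\kappa>0$, every nonzero $n\in\mathcal E\cap\mathbb Z^r$ satisfies
$$|n|^{1+\varepsilon}\operatorname{dist}(n,\mathbb Rv)^{k-1}\ge\kappa .$$

If $k=1$, the second factor is read as 1, and (A3) always holds with $\varepsilon=0$. If $k\ge2$, the case $\varepsilon=0$ says that $v$ is *badly approximable*. By the Borel–Cantelli lemma, almost every direction in a given $\mathcal E$ satisfies the inequality for every $\varepsilon>0$, with $\kappa$ depending on $\varepsilon$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $P(\cdot),\theta,f,x_0$ and $\varepsilon$. We write $a\asymp b$ if $cb\le a\le Cb$.

An *$M$-state simulator* has a set of at most $M$ memory states, an arbitrary law for the initial memory state $Z_0$, and a map
$$(Z_{n-1},\xi_n)\longmapsto(Z_n,X_n,Y_n)$$
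that is the same for all $n\geq1$. The $\xi_n$ are independent uniform random numbers, independent of $Z_0$. We set $X_0=Y_0=x_0$ and require that $\{X_n\}$ and $\{Y_n\}$, each considered alone, be Markov chains with matrices $P$ and $Q$. The map and the initial law may depend on all the data, including $N$ and $\delta$. A time counter, if used, is part of the memory. Dai's coupled chains are the case $Z_n=(X_n,Y_n)$.

The FD estimator and its error are
$$h^{FD}(n,\delta)=\frac{D_n}{n\delta},\qquad D_n=\sum_{j=1}^n\big(f(Y_j)-f(X_j)\big),$$
$$\mathrm{err}=\max_{N\le n\le2N}\big(E|h^{FD}(n,\delta)-J'(\theta)|^2\big)^{1/2}.$$
Let $R(N,M)$ be the infimum of err over all $M$-state simulators and all $0<\delta\le\delta_0$, where $\delta_0$ is a sufficiently small constant.

If $f$ lists the indicators of $d-1$ states, then err is within a constant factor of the largest error over all real costs bounded by 1. This is the worst-case question behind Dai's lower bound.

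**THEOREM 2.1.** *Assume* (A1)–(A3). *There are constants $N_0,M_0$ such that the following hold for $N\ge N_0$.*

(i) *For every $M$,*
$$R(N,M)\ge c\max\{N^{-1/3}M^{-(\beta+\varepsilon)/3},\,N^{-1/2}\}.$$

(ii) *If $M\ge M_0$ and $M^\beta\le N^{1/5}$, then*
$$R(N,M)\le CN^{-1/3}M^{-\beta/3+(k+2)\varepsilon}.$$
*In particular, if $\varepsilon=0$, then $R(N,M)\asymp N^{-1/3}M^{-(k+1)/(6k)}$ in this range.*

(iii) *If $r=1$, then for every $M\ge M_0$,*
$$R(N,M)\asymp\max\{(NM)^{-1/3},\,N^{-1/2}\}.$$

Two lemmas are used for both the lower and the upper bounds. Define
$$V=\max_{N\le n\le2N}E|D_n-n\Delta|^2.$$

**LEMMA 2.1.** *Assume* (A1) *and* (A2). *For $N\ge N_0$, $\delta\le\delta_0$, and any coupling of the two chains,*
$$V\ge c\min\{1,N\delta\},\qquad \mathrm{err}^2\asymp\delta^2+\frac{V}{N^2\delta^2}.\tag{1}$$

*Proof.* Let $\mathbf 1$ be the column vector of ones. Then
$$ED_n-n\Delta=\sum_{j=1}^n\big[(Q-\mathbf 1\pi_{\theta+\delta})^jf-(P-\mathbf 1\pi)^jf\big](x_0)=O(\delta)$$
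uniformly in $n$, because the two matrices differ by $O(\delta)$ and their powers decay at a uniform geometric rate.

Choose a coordinate $i$ with $|\Delta_i|\ge c\delta$. The interval between $N\Delta_i$ and $2N\Delta_i$ contains a point at distance at least $\frac12\min\{1,N|\Delta_i|\}$ from $\mathbb Z$. This point is within $C\delta$ of the $i$th coordinate of $ED_n$ for some $n\in[N,2N]$. An integer random variable whose mean is at distance $t$ from $\mathbb Z$ has variance at least $t/2$. Hence
$$V':=\max_{N\le n\le 2N}E|D_n-ED_n|^2\ge c\min\{1,N\delta\}.$$
Since $V'\le V\le V'+C\delta^2$, we have $V\asymp V'$. The bias of $h^{FD}(n,\delta)$ is $\frac12J''(\theta)\delta+o(\delta)+O(1/N)$, and $N^{-2}\le CV'/(N\delta)^2$. Adding variance and squared bias gives (1). □

For $0<s\le1$ put
$$\ell=s^{1-k},\qquad \mathcal K_s=\{p\in\mathcal E:\ |p\cdot v|\le\ell,\ \operatorname{dist}(p,\mathbb Rv)\le s\}.$$
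The $k$-dimensional volume of this cylinder does not depend on $s$.

**LEMMA 2.2.** *Assume* (A3). *Every translate of $5\mathcal K_s$ contains at most $C\ell^\varepsilon$ integer points. For some $\lambda$ with $1\le\lambda\le C\ell^\varepsilon$, the set $\lambda\mathcal K_s$ contains $k$ linearly independent integer vectors.*

*Proof.* Suppose that $t\le1$ and $t\mathcal K_s$ contains a nonzero integer vector. Then
$$\kappa\le(2t\ell)^{1+\varepsilon}(ts)^{k-1}\le4t^k\ell^\varepsilon.$$
So the first successive minimum of $\mathcal K_s$ for the lattice $\mathcal E\cap\mathbb Z^r$ is at least $t_0=c\ell^{-\varepsilon/k}$. Copies of $(t_0/3)\mathcal K_s$ centered at distinct integer points are disjoint, and a comparison of volumes gives the first claim. By Minkowski's second theorem (Cassels (1959)), the product of the $k$ successive minima is at most $2^k$ times the covolume of the lattice divided by the volume of $\mathcal K_s$. The last minimum is therefore at most $Ct_0^{1-k}\le C\ell^\varepsilon$. □

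## 3. Lower bounds for simulation with finite memory.

We first correct $D_n$ by a function of the memory state. The corrected process lives on $M$ translates of $\mathbb Z^r$. If $V$ is small, it must follow a line of direction $v$ in short steps. Lemma 2.2 limits the number of points available near that line.

**LEMMA 3.1.** *Let $T=\lfloor N/3\rfloor$ and $\mathcal I=\{N+T+1,\dots,N+2T\}$. There is a function $u$ of the memory state such that $A_n=D_n+u(Z_n)$ satisfies*
$$A_n-A_{n-1}=\Delta+\zeta_n+b_n,$$
*where the $\zeta_n$ are martingale differences and*
$$\sum_{n\in\mathcal I}E|\zeta_n|^2\le8V,\qquad \sum_{n\in\mathcal I}E|b_n|^2\le4V/T.\tag{2}$$

*Proof.* Let $u_i(z)$ be the mean of $D_i$ when the memory starts at $z$, with $u_0=0$. For each $i\geq1$, the variables
$$\zeta_n^{(i)}=D_n-D_{n-1}+u_{i-1}(Z_n)-u_i(Z_{n-1})$$
are martingale differences for the filtration generated by $Z_0,\xi_1,\xi_2,\dots$. Set
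$$u=\frac1T\sum_{i=0}^{T-1}u_i,\qquad \zeta_n=\frac1T\sum_{i=1}^T\zeta_n^{(i)},\qquad b_n=\frac{u_T(Z_{n-1})}T-\Delta.$$
Averaging over $i$ gives the stated decomposition. Telescoping and orthogonality give
$$E|D_{j+T}-D_j-T\Delta|^2=\sum_{i=1}^TE|\zeta^{(i)}_{j+T+1-i}|^2+T^2E|b_{j+1}|^2.\tag{3}$$
For $N<j<N+2T$, the left side is at most $4V$. This proves the bound on $b_n$. Each pair $(n,i)$ with $n\in\mathcal I$ and $1\le i\le T$ occurs in (3) for one of these fewer than $2T$ values of $j$. Since $|\zeta_n|^2\le T^{-1}\sum_i|\zeta_n^{(i)}|^2$, the bound on $\zeta_n$ follows. □

**THEOREM 3.1.** *Assume* (A1)–(A3). *There is $c_1>0$ such that, for $N\geq N_0$ and $\delta\le c_1M^{-\beta-\varepsilon}$, every $M$-state simulator has*
$$V\ge cN\delta M^{-\beta-\varepsilon}.$$

*Proof.* Some positive integer multiple of the orthogonal projection onto $\mathcal E$ is an integer matrix. Applying it to $f$ preserves $v$ and multiplies $V$ by at most a constant. The first inequality in (1) used only $J'\neq0$, so it remains available. We may thus assume that $D_n$ and $A_n$ lie in $\mathcal E$. Note that $|\Delta|\asymp\delta$ and $\Delta=|\Delta|v+O(\delta^2)$.

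Take $s=M^{-1/(2k)}$ and $\ell=s^{1-k}$, so that
$$\ell^2/M=s^2,\qquad s^2/\ell=M^{-\beta},\qquad s/\ell=M^{-1/2}.$$
Put $\tau=\lceil3\ell/|\Delta|\rceil$. If $\tau>T$, then $N\delta\le C\ell$. In that case $N\delta M^{-\beta}\le C\min\{1,N\delta\}$, and (1) proves the theorem. Assume now that $\tau\le T$.

*Step 1. A bound for every sample path.* For a window $\{a+1,\dots,a+\tau\}\subset\mathcal I$, define
$$G=\max_{0\le j\le\tau}|A_{a+j}-A_a-j\Delta|,\qquad S=\sum_{j=1}^\tau|A_{a+j}-A_{a+j-1}|^2.$$
We claim that
$$G^2+S\ge cs^2\ell^{-\varepsilon}.\tag{4}$$
This is clear if $G>s/2$, so suppose that $G\le s/2$. Since $\delta\le c_1M^{-1/2}$, for small $c_1$ we have
$$\tau\big|\Delta-|\Delta|v\big|\le C\ell\delta\le s/2.$$
Thus $A_{a+j}-A_a$ is within $s$ of $j|\Delta|v$ for $j\le\tau$. The path stays in $A_a+5\mathcal K_s$, and its endpoints are at least $2\ell$ apart.

Each $A_n$ belongs to one of the at most $M$ sets $u(z)+\mathbb Z^r$. By Lemma 2.2, the path visits at most $CM\ell^\varepsilon$ distinct points. Erasing its loops leaves at most $CM\ell^\varepsilon$ of the original steps, and these join the same endpoints. By the Cauchy–Schwarz inequality, $S\ge4\ell^2/(CM\ell^\varepsilon)$. This proves (4).

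*Step 2. Summation over windows.* The set $\mathcal I$ contains at least $T/(2\tau)\ge cN\delta/\ell$ disjoint windows. By Doob's inequality and (2), the sum of $EG^2$ over these windows is at most
$$8\sum_{n\in\mathcal I}E|\zeta_n|^2+2\tau\sum_{n\in\mathcal I}E|b_n|^2\le72V.$$
The sum of $ES$ is at most $3T|\Delta|^2+36V$. Since $\ell\le M$, inequality (4) yields
$$V+N\delta^2\ge cN\delta M^{-\beta-\varepsilon}.$$
For small $c_1$, the term $N\delta^2$ is at most half the right side. □

*Proof of Theorem* 2.1(i). By (1),
$$\mathrm{err}^2\ge c\Big(\delta^2+\frac{\min\{1,N\delta\}}{N^2\delta^2}\Big)\ge\frac cN.$$
Let $m=M^{\beta+\varepsilon}$. If $\delta\le c_1/m$, Theorem 3.1 gives
$$\mathrm{err}^2\ge c\big(\delta^2+(Nm\delta)^{-1}\big)\ge c(Nm)^{-2/3}.$$
If $\delta>c_1/m$, then $\mathrm{err}\ge c\max\{1/m,N^{-1/2}\}\ge c(Nm)^{-1/3}$. □

In steady state, the scalar bound holds at every run length and has an exact constant.

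**THEOREM 3.2.** *Let $r=1$. Suppose that the two chains and the memory are started in steady state. Then, for every $T\ge1$,*
$$Var[D_T]\ge T\big(|\Delta|/M-\Delta^2\big).$$

*Proof.* Use the construction of Lemma 3.1 with this $T$. By stationarity $Eb_1=0$, and (3) gives
$$E(A_1-A_0)^2=\Delta^2+E\zeta_1^2+Eb_1^2\le\Delta^2+Var[D_T]/T.$$
The steps of $Z_0,\dots,Z_n$ split into cycles of length at most $M$ and fewer than $M$ remaining steps. Around a cycle, the increments of $A$ add up to an integer $g$, so their squares add up to at least $g^2/M\ge|g|/M$. Therefore
$$\sum_{j=1}^n(A_j-A_{j-1})^2\ge|D_n|/M-C.$$
Take expectations, divide by $n$, and let $n\to\infty$. □

*Example* 3.1. Let the $X_n$ be independent Bernoulli($\theta$) variables, let $f(x)=x$, and suppose that $M\delta\le\min\{\theta,1-\theta\}$. Take $Z_0$ uniform on $\{0,\dots,M-1\}$. Given $Z_{n-1}=z$, generate $X_n$. Then generate a bit $B_n$ that equals 1 with probability
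$$\frac{\delta(z+1)}{1-\theta}\ \text{ if }X_n=0,\qquad \frac{\delta(M-1-z)}{\theta}\ \text{ if }X_n=1.$$
Define $Z_n\in\{0,\dots,M-1\}$ and $Y_n\in\{0,1\}$ by
$$Z_n+MY_n=Z_{n-1}+MX_n+B_n.$$
Suppose that $Z_{n-1}$ is uniform given $Y_1,\dots,Y_{n-1}$. Adding $B_n$ lowers the probability of each of the values $0,\dots,M-1$ by $\delta/M$, and raises that of each of $M,\dots,2M-1$ by $\delta/M$. So $Y_n$ is Bernoulli($\theta+\delta$), $Z_n$ is uniform, and the two are independent of each other and of the earlier $Y_j$. By induction, $\{Y_n\}$ has the required law.

The $B_n$ are independent Bernoulli($M\delta$) variables, independent of $Z_0$, and $D_T=\lfloor(Z_0+B_1+\dots+B_T)/M\rfloor$. Consequently
$$Var[D_T]\le T(\delta/M-\delta^2)+1/4,$$
which matches Theorem 3.2 to within $1/4$.

## 4. An exact simulation scheme.

In Example 3.1 the memory is a clock that advances by $1/M$ of a turn with probability $M\delta$, and $D_n$ counts its full turns. We now obtain the same structure for any chain satisfying (A1).

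### 4.1. Normalization of the cost.

A *path* will always use transitions of positive probability. Fix $n_0$ such that $P^{n_0}$ has positive entries. Consider the differences of the total costs of two closed paths at $x_0$ of equal length. By concatenation, these differences form a subgroup $\mathcal L$ of $\mathbb Z^r$.

Modulo $\mathcal L$, the cost of a closed path at $x_0$ is an additive function of its length $n$. All lengths $n\ge n_0$ occur, so this function is $na_0$ for some $a_0\in\mathbb Z^r$. For each $x$, choose a path from $x_0$ to $x$, and let $g_0(x)$ be its cost minus $a_0$ times its length. Appending a common return path shows that $g_0(x)$ does not depend on the choice, modulo $\mathcal L$. Hence
$$\tilde f(x,x')=f(x')-a_0+g_0(x)-g_0(x')\in\mathcal L$$
for every possible transition.

Replacing $f$ by the transition cost $\tilde f$ leaves $\Delta$ unchanged and changes $D_n$ by a bounded amount. The stationary mean $J-a_0$ of $\tilde f$ lies in the span of $\mathcal L$ for all parameters near $\theta$. That span therefore contains $J'(\theta)$, and hence $\mathcal E$. We choose a basis of $\mathcal L$ and again call its rank $r$. This linear change of coordinates preserves $k$, and it preserves (A3) with another $\kappa$.

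From now on, *cost* means $\tilde f$-cost and $\mathcal L=\mathbb Z^r$. Let $\mathbf e_1,\dots,\mathbf e_r$ be the unit vectors, let $\mathcal B_R=[-R,R]^r\cap\mathbb Z^r$, and let $\Sigma_n(y,x)$ be the set of costs of $n$-step paths from $y$ to $x$. Each $\mathbf e_i$ is the difference of the costs of a pair of closed paths of equal length. Concatenating $2R$ choices from each of these pairs shows that
$$\text{for every }R,\text{ some }\Sigma_n(x_0,x_0)\text{ contains a translate of }\mathcal B_R.\tag{5}$$

### 4.2. A bounded buffer.

We multiply finitely supported signed measures on $\mathbb Z^r$ by convolution. For such a measure $F$, let $\langle F\rangle$ be its total mass and $\|F\|$ its $\ell^1$ norm. Write $z^n$ for the unit mass at $n$, and put
$$\partial_i=z^{\mathbf e_i}-1,\qquad a\cdot\partial=\sum_ia_i\partial_i\quad(a\in\mathbb R^r).$$
The measure $F\partial_i$ has mass zero and first moment $\langle F\rangle\mathbf e_i$. Let $\mathbf P$ and $\mathbf Q$ be the matrices with entries $P(x,x')z^{\tilde f(x,x')}$ and $Q(x,x')z^{\tilde f(x,x')}$. Fix an integer $\rho\ge1$ such that all paths of length at most $\max\{d,n_0+1\}$ have cost in $\mathcal B_\rho$.

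**LEMMA 4.1.** *There are an integer $R>4\rho$ and a matrix $\mathbf H$ of nonnegative measures such that*
$$\mathbf H\mathbf P=\mathbf P\mathbf H,\qquad\langle\mathbf H(y,x)\rangle=\pi(x),\qquad\operatorname{supp}\mathbf H(y,x)=\mathcal B_R+\Sigma_{n_0}(y,x).$$
*For all $n\ge n_0$, the set $\mathcal B_R+\Sigma_n(y,x)$ is connected by nearest-neighbor steps.*

*Proof.* Let $\chi(t)$ be the multiple of the polynomial $\det(tI-P)/(t-1)$ with $\chi(1)=1$. Then $(P-I)\chi(P)=0$ and $\pi\chi(P)=\pi$, so $\chi(P)=\mathbf 1\pi$. Write $[\mathcal B]$ for counting measure on a set $\mathcal B$, and define
$$|\mathcal B_{R-2\rho}|\,\mathbf H=[\mathcal B_{R-2\rho}]\,\chi(\mathbf P)+K_1\big([\mathcal B_R\setminus\mathcal B_{R-4\rho}]-\omega_R[\mathcal B_{R-4\rho}]\big)\mathbf P^{n_0},\tag{6}$$
where $\omega_R=|\mathcal B_R\setminus\mathcal B_{R-4\rho}|/|\mathcal B_{R-4\rho}|$. This matrix commutes with $\mathbf P$. Its entries have the stated masses, because the second term has mass zero.

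Evaluate the $(y,x)$ entry of the right side of (6) at a point $h$.

- If $h\in\mathcal B_{R-3\rho}$, the first term is $\pi(x)$ and the second is at least $-K_1\omega_R$.
- If $h\in\mathcal B_{R-\rho}\setminus\mathcal B_{R-3\rho}$, the first term is at least $-\|\chi(\mathbf P)(y,x)\|$ and the second is $K_1P^{n_0}(y,x)$.
- If $h\notin\mathcal B_{R-\rho}$, the first term vanishes. The second is nonnegative, and it is positive exactly when $h\in\mathcal B_R+\Sigma_{n_0}(y,x)$.

Choose $K_1$ so that the sum is positive in the second case. Since $\omega_R\to0$, we can then choose $R$ so that it is positive in the first. This proves the claims about $\mathbf H$.

For connectedness, take two $n$-step paths $\gamma,\gamma'$ from $y$ to $x$. For $0\le j\le n-n_0$, form a path that follows $\gamma$ up to time $j$, joins $\gamma'$ at time $j+n_0$, and then follows $\gamma'$. List $\gamma'$, then these paths in order, then $\gamma$. Neighbors in the list differ in at most $n_0+1$ consecutive steps, so their costs differ by an element of $\mathcal B_{2\rho}$. The corresponding translates of $\mathcal B_R$ overlap. □

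### 4.3. From a clock to a simulator.

A *clock* is a finite directed graph, with loops and parallel arcs allowed, carrying the following data. Each vertex $t\in\mathcal T$ has a position $p(t)\in\mathbb R^r$ and a weight $\mu(t)>0$, with $\sum_t\mu(t)=1$. Each arc $e$, from $e^-$ to $e^+$, has a capacity $w_e>0$ and a carry $n_e\in\mathbb Z^r$. Its *displacement* is
$$a_e=p(e^+)+n_e-p(e^-).$$

A *site* is a pair $(u,t)\in\mathbb Z^r\times\mathcal T$. A *flow* $\Theta$ assigns a finitely supported signed measure $\Theta_e$ to each arc. We regard $\Theta_e(u)$ as mass moved from the site $(u,e^-)$ to the site $(u+n_e,e^+)$. The net gain of the sites over $t$ is the measure
$$\operatorname{div}\Theta(t)=\sum_{e^+=t}z^{n_e}\Theta_e-\sum_{e^-=t}\Theta_e.$$

Put $\bar v=\Delta/|\Delta|$, and let $\Lambda\ge1$ and $R_0\ge1$. A *$(\Lambda,\eta)$-clock of radius $R_0$* is a clock with flows $\Phi^1,\dots,\Phi^r,\Psi$ such that the following hold for every $t$.

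**(C1)** The capacities satisfy
$$\sum_{e^-=t}w_ea_e=\sum_{e^+=t}w_ea_e,\qquad\sum_{e^-=t}w_e+\sum_{e^+=t}w_e\le\Lambda\mu(t),\qquad\sum_ew_e|a_e|^2\le\eta.$$

**(C2)** $\operatorname{div}\Phi^i(t)=\mu(t)\partial_i$, and $\Phi^i$ uses only sites with $u\in\{0,\mathbf e_i\}$.

**(C3)** $\operatorname{div}\Psi(t)=\mu(t)\,\bar v\cdot\partial$ and $\sum_{e^-=t}\langle\Psi_e\rangle a_e=\mu(t)\bar v$.

**(C4)** $\|\Phi_e^i\|\le w_e$ and $\|\Psi_e\|\le w_e$ for all $i$ and $e$. All positions, all carries, and all first coordinates of sites used by $\Psi$ lie in $[-R_0,R_0]^r$.

**THEOREM 4.1.** *Assume* (A1) *and* (A2). *Suppose that a $(\Lambda,\eta)$-clock of radius $R_0$ exists and that $\delta\Lambda\le c$. Then there is a simulator with at most $C|\mathcal T|$ states such that*
$$E|D_n-n\Delta|^2\le C(1+n\delta\eta)\qquad\text{for all }n.$$
*The constants depend on the clock only through $R_0$.*

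*Proof.* The simulator works in blocks of $L$ transitions. We may take $R_0$ to be an integer. By (5), we can fix $L\ge n_0$ and $u_*\in\mathbb Z^r$ such that
$$u_*+\mathcal B_{R+\rho+R_0}\subset\Sigma_L(x,x_0)\quad\text{for every }x.\tag{7}$$

*Step 1. Centering the buffer.* Let $b(y)$ be the first moment of $\sum_{x'}(\mathbf Q^L\mathbf H-\mathbf H\mathbf P^L)(y,x')$. It is $O(\delta)$, since $\mathbf H$ commutes with $\mathbf P$. If $\bar h(y)$ denotes the first moment of $\sum_x\mathbf H(y,x)$, then
$$b(y)=E[\text{cost of }L\text{ steps under }Q\text{ from }y]+(Q^L\bar h)(y)-\bar h(y)-L\tilde J,$$
where $\tilde J$ is the stationary mean cost under $P$. Hence $\pi_{\theta+\delta}b=L\Delta$. The function $g=\sum_{j\ge0}Q^{jL}(b-L\Delta)$ is therefore $O(\delta)$ and satisfies $b+Q^Lg-g=L\Delta$. Define
$$\hat{\mathbf H}(y,x)=\mathbf H(y,x)+\pi(x)\,g(y)\cdot\partial,\qquad\mathbf F=\hat{\mathbf H}\mathbf P^L,\qquad\mathbf G=\mathbf Q^L\hat{\mathbf H}.$$

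For small $\delta$, the entries of $\hat{\mathbf H}$ are nonnegative and have the same supports and masses as those of $\mathbf H$. Both $\mathbf F(y,x')$ and $\mathbf G(y,x')$ have mass $\pi(x')$ and support
$$W(y,x')=\mathcal B_R+\Sigma_{n_0+L}(y,x').$$
On this set they are at least $c$ and differ by $O(\delta)$. Routing their difference along a spanning tree of $W(y,x')$ gives
$$(\mathbf G-\mathbf F)(y,x')=\sum_iI_i(y,x')\,\partial_i,\qquad\|I_i(y,x')\|\le C\delta,$$
where $I_i(y,x')$ is supported on points $u$ with $u,u+\mathbf e_i\in W(y,x')$. The first moment of $\sum_{x'}(\mathbf G-\mathbf F)(y,x')$ is $(b+Q^Lg-g)(y)=L\Delta$. Thus $\sum_{x'}\langle I_i(y,x')\rangle=L\Delta_i$.

*Step 2. The flow.* Fix $y$, and for each $x'$ set
$$\Theta^{x'}=\sum_iI_i(y,x')\Phi^i+1_{\{x'=x_0\}}\,Lz^{u_*}\Big(|\Delta|\Psi-\sum_i\Delta_i\Phi^i\Big).$$
By (C2), (C4) and (7), this flow uses only sites in $W(y,x')\times\mathcal T$. The flow in parentheses has zero divergence. Consequently $\|\Theta_e^{x'}\|\le C\delta w_e$ and
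$$\operatorname{div}\Theta^{x'}(t)=\mu(t)(\mathbf G-\mathbf F)(y,x'),\qquad\sum_{x'}\langle\Theta_e^{x'}\rangle=L|\Delta|\langle\Psi_e\rangle.\tag{8}$$

*Step 3. The scheme.* At the start of a block, the simulator holds the current states $x,y$ of the two chains, a buffer value $h\in\operatorname{supp}\mathbf H(y,x)$, and a clock vertex $t$. It proceeds as follows.

(a) Generate $L$ transitions of $X$ under $P$. Let $x'$ be the final state, and let $u$ be $h$ plus the cost of this path.

(b) Make at most one move from the site $(u,t)$, with the probabilities given below. Call the resulting site $(u',t')$.

(c) Choose an $L$-step path $\gamma$ from $y$, with final state $y'$, with probability
$$\frac{Q(\gamma)\,\hat{\mathbf H}(y',x')(h')}{\mathbf G(y,x')(u')},\qquad h'=u'-\operatorname{cost}(\gamma).$$
Here $Q(\gamma)$ is the probability of $\gamma$ under $Q$. Use $\gamma$ as the block of $Y$, and retain $(x',y',h',t')$.

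The probabilities in (c) sum to one by the definition of $\mathbf G$. The moves in (b) are of two types, and all moves are mutually exclusive.

*Primary moves* carry out the flow. For each arc $e$ with $e^-=t$, move forward to $(u+n_e,e^+)$ with the first probability below. For each arc $e$ with $e^+=t$, move backward to $(u-n_e,e^-)$ with the second:
$$\frac{\max\{\Theta_e^{x'}(u),0\}}{\mathbf F(y,x')(u)\,\mu(t)},\qquad\frac{\max\{-\Theta_e^{x'}(u-n_e),0\}}{\mathbf F(y,x')(u)\,\mu(t)}.$$

*Secondary moves* make the transition law of the clock depend on $t$ alone. Write $\sigma=(x,h)$. Let $\alpha_e^+(\sigma)$ be $\mu(e^-)$ times the probability of a primary forward move along $e$ in a block started from $(y,\sigma,e^-)$. Let $\alpha_e^-(\sigma)$ be $\mu(e^+)$ times the probability of a primary backward move along $e$ in a block started from $(y,\sigma,e^+)$. Both are at most $C\delta w_e$. For a large constant $K_2$, the numbers
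$$j_e^+=K_2\delta w_e+L|\Delta|\langle\Psi_e\rangle,\qquad j_e^-=K_2\delta w_e$$
therefore satisfy $j_e^\pm\ge\alpha_e^\pm(\sigma)$.

Let $\nu_\sigma(u)$ be the probability that (a) produces $x'=x_0$ and the value $u$. By (7), $\nu_\sigma\ge c$ on $u_*+\mathcal B_{R_0}$. Secondary moves occur only when $x'=x_0$. They go forward along $e$ from $(u_*,e^-)$, and backward along $e$ from $(u_*+n_e,e^+)$, with respective probabilities
$$\frac{j_e^+-\alpha_e^+(\sigma)}{\mu(e^-)\,\nu_\sigma(u_*)},\qquad\frac{j_e^--\alpha_e^-(\sigma)}{\mu(e^+)\,\nu_\sigma(u_*+n_e)}.$$
By (C1), the probabilities of all moves from any site add up to at most $C\delta\Lambda\le1$.

*Step 4. The marginal laws.* By (a), $X$ is a Markov chain with matrix $P$. For $Y$, we show that each block preserves the following property:
$$\text{given the path of }Y\text{ so far, }(x,h,t)\text{ has law }\hat{\mathbf H}(y,x)(h)\,\mu(t).\tag{9}$$
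Condition on that path and assume (9). After (a), the triple $(x',u,t)$ has law $\mathbf F(y,x')(u)\mu(t)$. The primary moves transport exactly the masses prescribed by $\Theta^{x'}$.

By (8), the mean of $\alpha_e^+(\sigma)-\alpha_e^-(\sigma)$ is $L|\Delta|\langle\Psi_e\rangle=j_e^+-j_e^-$. So the two secondary moves along $e$ transport equal masses in opposite directions between the same two sites, and their effects cancel.

It follows from (8) that $(x',u',t')$ has law $\mathbf G(y,x')(u')\mu(t')$. After (c), the law of $(\gamma,x',h',t')$ is
$$Q(\gamma)\,\hat{\mathbf H}(y',x')(h')\,\mu(t').$$
Thus the new block of $Y$ has the right conditional law, and (9) holds again.

It remains to reach (9) from $X_0=Y_0=x_0$. Let $\omega=\min_{x,x'}P^L(x,x')/\pi(x')>0$. Begin by generating blocks of the two chains independently. After a block in which $X$ goes from $x$ to $x'$, end this initial phase with probability $\omega\pi(x')/P^L(x,x')$. The number of initial blocks is geometric with parameter $\omega$. Given this number and the path of $Y$, the final state $x'$ has law $\pi$. With $y$ the final state of $Y$, draw $h$ from $\hat{\mathbf H}(y,x')/\pi(x')$ and, independently, $t$ from $\mu$. Then (9) holds conditionally on the length of the initial phase. Hence $Y$ is a Markov chain with matrix $Q$.

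The simulator stores the two current blocks, its position within them, a flag for the initial phase, $h$ and $t$. This takes at most $C|\mathcal T|$ states.

*Step 5. The variance.* After the initial phase, let $U$ be the displacement in a block. That is, $U=a_e$ for a forward move along $e$, $U=-a_e$ for a backward move, and $U=0$ if there is no move. The increment of $D$ over the block is
$$(u'-h')-(u-h)=U-\big(p(t')-p(t)\big)-(h'-h).$$
Over successive blocks, the last two terms telescope to a bounded quantity.

Given the whole past, a forward move along an arc $e$ leaving $t$ has probability $j_e^+/\mu(t)$. A backward move along an arc $e$ entering $t$ has probability $j_e^-/\mu(t)$. By (C1) and (C3), the conditional mean of $U$ is exactly $L\Delta$. Since $t$ has law $\mu$,
$$E|U|^2=\sum_e(j_e^++j_e^-)|a_e|^2\le C\delta\eta.$$
The variables $U-L\Delta$ are thus martingale differences with second moment at most $C\delta\eta$. The initial phase and an incomplete last block contribute a term with bounded second moment. This proves the theorem. □

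*Remark* 4.1. *The paths do not coalesce.* Dai's schemes keep the two paths equal most of the time. Here (9) shows that, after the initial phase, the states of $X$ and $Y$ at the end of a block are independent. What stays close is their accumulated cost.

## 5. Clocks that attain the lower bound.

*Proof of Theorem* 2.1(iii). The lower bound is part (i) with $k=1$ and $\varepsilon=0$. For the upper bound, take a directed cycle on $\{0,\dots,m-1\}$ with positions $t/m$, uniform weights and unit capacities. The arc from $m-1$ to $0$ has carry 1, and all other arcs have carry 0. Let $\Phi^1$ be the average over $t$ of the unit flow along the $m$ arcs from $(0,t)$ to $(1,t)$. Put $\Psi=\bar v\Phi^1$, where $\bar v=\pm1$. Since $\langle\Phi_e^1\rangle=\|\Phi_e^1\|=1$, this is a $(2m,1/m)$-clock of radius 1.

Choose $m\asymp\min\{M,\sqrt N\}$ such that the simulator of Theorem 4.1 has at most $M$ states. Choose $\delta$ to be a small constant times $(Nm)^{-1/3}$. Then $\delta m$ is small, and Theorem 4.1 and (1) give
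$$\mathrm{err}^2\le C\Big(\delta^2+\frac1{N^2\delta^2}+\frac1{Nm\delta}\Big)\le C(Nm)^{-2/3}.\qquad\square$$

For a vector cost, a product of such cycles would use $m^r$ vertices. We use instead one long closed track, nearly parallel to $v$, with rarely occupied rings attached in the coordinate directions. The track produces the drift. The rings supply the flows $\Phi^i$ that keep the marginal laws exact.

**LEMMA 5.1.** *Assume* (A1)–(A3). *For every integer $m\ge2$ and $\delta\le\min\{\delta_0,1/m\}$, there is a $(\Lambda,\eta)$-clock of radius at most $C$ with*
$$|\mathcal T|\le Cm^{1/\beta+\varepsilon},\qquad\Lambda=Cm^{2+k\varepsilon},\qquad\eta=Cm^{-1+(k+2)\varepsilon}.$$

*Proof. Step 1. Short displacements.* Take $s=m^{-1/(k+1)}$ and $\ell=s^{1-k}$, so that $s^2/\ell=1/m$ and $\ell m=m^{1/\beta}$. Lemma 2.2 gives independent integer vectors $\mathbf n_1,\dots,\mathbf n_k\in\lambda\mathcal K_s$, where $\lambda\le Cm^\varepsilon$ and $\lambda s\le C$. Number them so that $|\mathbf n_1\cdot v|$ is largest. Put $q=\lceil2\lambda\ell\rceil$. For $2\le i\le k$, let $m_i$ be an integer nearest to $qm(\mathbf n_i\cdot v)/(\mathbf n_1\cdot v)$. Define
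$$\mathbf a_1=\frac{\mathbf n_1}{qm},\qquad\mathbf a_i=\mathbf n_i-m_i\mathbf a_1\quad(2\le i\le k).$$
Then $|m_i|\le qm$ and $|\mathbf a_1|\le1/m$. For $i\ge2$, the component of $\mathbf a_i$ along $v$ has length at most $1/m$, and its orthogonal component has length at most $2\lambda s$. Hence $|\mathbf a_i|\le3\lambda s$.

Write $v=\sum_i\psi_i\mathbf n_i$. Independent integer vectors span a parallelepiped of volume at least 1, so Cramer's rule gives $|\psi_i|\le(\lambda s)^{k-1}=\lambda^{k-1}/\ell$. Consequently
$$v=\sum_{i=1}^k\varphi_i\mathbf a_i,\qquad|\varphi_1|\le C\lambda^km,\qquad|\varphi_i|\le\lambda^{k-1}/\ell\quad(i\ge2),\tag{10}$$
with $\varphi_1=qm\psi_1+\sum_{i\ge2}m_i\psi_i$ and $\varphi_i=\psi_i$ for $i\ge2$.

*Step 2. The graph.* The *track* has vertices $t\in\mathbb Z/qm\mathbb Z$. For $0\le j<q$, its $j$th *segment* consists of the vertices $jm+l$, $0\le l<m$, with positions
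$$p(jm+l)=\{jm\,\mathbf a_1\}+l\,\mathbf a_1.$$
The braces denote coordinatewise fractional part.

From each track vertex $t$, draw an arc of *kind* 1 to $t+1$ with displacement $\mathbf a_1$. For $2\le i\le k$, draw an arc of kind $i$ to $t-m_i$ with displacement $\mathbf a_i$. The corresponding carries are bounded, and they are integer vectors because $p(t)\equiv t\mathbf a_1\pmod{\mathbb Z^r}$. An arc of kind 1 has carry zero unless it leaves the last vertex of a segment.

At each vertex $jm$ and for each $i\le r$, attach a *ring*. It is a directed cycle of $m$ arcs of displacement $\mathbf e_i/m$, passing through $m-1$ new vertices with positions $p(jm)+l\mathbf e_i/m$, $1\le l<m$. Its last arc has carry $\mathbf e_i$ and its other arcs have carry zero. Finally, give every vertex $r$ loops, with carries $\mathbf e_1,\dots,\mathbf e_r$. The number of vertices is at most $(r+1)qm\le Cm^{1/\beta+\varepsilon}$.

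Give weight $\mu_0$ to each track vertex and $\mu_0/m$ to each new vertex, where $\mu_0\le1/(qm)$ makes the total weight 1. Let $A$ be a large constant times $\lambda^k$, and choose capacities as follows.

| Arcs | Capacity | Length of displacement |
|---|---|---|
| kind 1 and ring arcs | $Am\mu_0$ | at most $1/m$ |
| kinds $2,\dots,k$ | $A\mu_0/\ell$ | at most $3\lambda s$ |
| loops with carry $\mathbf e_i$ | $A\mu_0/m$ | $1$ |

At each vertex, the entering and leaving arcs pair off with equal capacities and displacements. Their total capacity is at most $CAm\mu_0\le CAm^2\mu(t)$. Each row of the table has at most $Cqm$ arcs, so
$$\sum_ew_e|a_e|^2\le CA\Big(\frac1m+\frac{\lambda^2s^2}\ell\Big)\le\frac{C\lambda^{k+2}}m.$$
This proves (C1).

*Step 3. The flows $\Phi^i$.* For a track vertex $t=jm+l$, let $\gamma_{t,i}$ be the unit flow that starts at $(0,t)$, goes back $l$ arcs to $(0,jm)$, goes around the $i$th ring to $(\mathbf e_i,jm)$, and goes forward $l$ arcs to $(\mathbf e_i,t)$. For a vertex $t$ off the track, let $\gamma_{t,i}$ be the unit flow from $(0,t)$ to $(\mathbf e_i,t)$ on the $i$th loop. In both cases the divergence is $\partial_i$ at $t$ and zero elsewhere. Thus
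$$\Phi^i=\sum_t\mu(t)\gamma_{t,i}$$
satisfies (C2). Its norm is at most $2m\mu_0$ on ring arcs and arcs of kind 1, and at most $\mu_0/m$ on loops.

*Step 4. The flow $\Psi$.* On each arc $e$ of kind $i$, write $\varphi(e)=\varphi_i$ and place the measure
$$\Psi_e^0=\mu_0\varphi(e)\big(1-p(e^-)\cdot\partial\big).$$
Since $a_e=p(e^+)+n_e-p(e^-)$, we have
$$z^{n_e}\big(1-p(e^-)\cdot\partial\big)-\big(1-p(e^+)\cdot\partial\big)=a_e\cdot\partial+\varrho_e,$$
where
$$\varrho_e=z^{n_e}-1-n_e\cdot\partial-\big(p(e^-)\cdot\partial\big)(z^{n_e}-1).$$
Exactly one arc of each kind enters each track vertex $t$, and exactly one leaves it. By (10), therefore,
$$\operatorname{div}\Psi^0(t)=\mu_0\,v\cdot\partial+\mu_0\sum_{e^+=t}\varphi(e)\varrho_e,\tag{11}$$
where the sum is over arcs of kinds $1,\dots,k$.

Telescoping along a shortest lattice path from 0 to $n_e$ gives $z^{n_e}-1=\sum_{i\le r}\Omega_i\partial_i$ with $\langle\Omega_i\rangle=(n_e)_i$. Hence $\varrho_e=\sum_i\varrho_{e,i}\partial_i$, where
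$$\varrho_{e,i}=\Omega_i-(n_e)_i-p_i(e^-)(z^{n_e}-1).$$
These measures have mass zero, bounded norm and bounded support, and they vanish if $n_e=0$. Define
$$\Psi=\Psi^0-\mu_0\sum_e\varphi(e)\sum_{i=1}^r\varrho_{e,i}\,\gamma_{e^+,i}+\Psi^1.\tag{12}$$
Here $\Psi^1$ places on the $i$th loop at $t$ a point mass at 0. Its size is $\mu_0(\bar v_i-v_i)$ if $t$ is on the track, and $\mu(t)\bar v_i$ otherwise.

The middle term of (12) cancels the sum in (11). It contributes nothing to any $\langle\Psi_e\rangle$, because $\langle\varrho_{e,i}\rangle=0$. Both identities in (C3) now follow from (10) and (11).

It remains to check (C4) for $\Psi$. By (10), $\|\Psi^0_e\|\le C\lambda^km\mu_0$ on arcs of kind 1, and $\|\Psi^0_e\|\le C\lambda^k\mu_0/\ell$ on arcs of the other kinds. Since $|\bar v-v|\le C\delta\le C/m$, we have $\|\Psi^1_e\|\le C\mu_0/m$.

On a given segment and its rings, the middle term of (12) involves only arcs $e$ that end in that segment and have nonzero carry. At most one of these is of kind 1, and at most $(k-1)m$ are of the other kinds. By (10), this term has norm at most $C\lambda^km\mu_0$ on each ring arc and each arc of kind 1. It vanishes on all other arcs. So $\|\Psi_e\|\le w_e$ when the constant in $A$ is large enough. All positions, carries and supports are bounded independently of $m$. □

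*Proof of Theorem* 2.1(ii). Let $m=\lfloor cM^{\beta-\varepsilon}\rfloor$ with $c$ small, and take $M_0$ large enough that $m\ge2$. Since $\beta\le1$, we have $(\beta-\varepsilon)(1/\beta+\varepsilon)\le1$. The simulator given by Lemma 5.1 and Theorem 4.1 therefore has at most $M$ states.

Take $\delta=c'(Nm)^{-1/3}m^{-k\varepsilon}$ with $c'$ small. As $m\le M^\beta\le N^{1/5}$, we have $\delta\le c'm^{-2-k\varepsilon}$, so the hypotheses of both results hold. By (1),
$$\mathrm{err}^2\le C\Big(\delta^2+\frac1{N^2\delta^2}+\frac\eta{N\delta}\Big)\le C(Nm)^{-2/3}m^{(2k+2)\varepsilon}.$$
Substituting the value of $m$ completes the proof. □

*Remark* 5.1. *Scope of the results.* The general scheme is designed from $P$, $Q$ and their stationary laws. It establishes what couplings can achieve, and is not offered as a practical method for a chain whose stationary law is unknown. The lower bound holds even for simulators designed with this information. For $r\ge2$, we have not determined $R(N,M)$ when $M^\beta>N^{1/5}$ or when $v$ is very well approximable.

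## 6. The M/M/1/K queue.

Consider the chain on $\{0,\dots,K\}$ from section 4 of Dai (1997), with service rate 1 and arrival rate $\theta\in(0,1)$. It steps up with probability $\theta/(1+\theta)$ and down otherwise, and stays in place when a step would leave the state space. Its stationary law is
$$\pi_\theta(x)=\frac{\theta^x}{1+\theta+\dots+\theta^K}.$$
Let $f$ list the indicators of the states $1,\dots,K$, so that we estimate the derivative of the whole stationary distribution.

**COROLLARY 6.1.** *Let $K\ge2$ and $M_0\le M\le N^{1/5}$, with $M_0$ and the implied constants depending on $K$ and $\theta$.*

(i) *If $\theta$ is rational, then $R(N,M)\asymp N^{-1/3}M^{-1/3}$.*

(ii) *If $K=2$ and $\theta=1/\sqrt2$, then $R(N,M)\asymp N^{-1/3}M^{-1/4}$.*

(iii) *For almost every $\theta$, $R(N,M)=N^{-1/3}M^{-(K+1)/(6K)+o(1)}$ as $M\to\infty$, uniformly in $N\ge M^5$.*

*Proof.* Assumption (A1) is clear. We have $\pi_\theta'(0)<0$ and $\pi_\theta''(1)=2\pi_\theta'(0)+\theta\pi_\theta''(0)$. So neither $\pi'_\theta$ nor $\pi''_\theta$ vanishes, and (A2) holds.

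In case (i), $J'(\theta)$ is a rational vector and $k=1$. In case (ii),
$$\frac{\pi_\theta'(2)}{\pi_\theta'(1)}=\frac{2\theta+\theta^2}{1-\theta^2}=1+2\sqrt2.$$
Thus $k=2$, and Liouville's inequality for quadratic irrationals gives (A3) with $\varepsilon=0$.

For (iii), we first show that the analytic functions $\pi_\theta'(1),\dots,\pi_\theta'(K)$ are linearly independent over $\mathbb R$. A linear relation would make $\sum_{x\ge1}a_x\pi_\theta(x)$ constant. Letting $\theta\to0$ shows that the constant is zero, so $\sum_{x\ge1}a_x\theta^x$ vanishes identically and every $a_x$ is zero. It follows that $k=K$ for all but countably many $\theta$.

We now use the theorem of Kleinbock and Margulis (1998). If $\alpha$ is an analytic map from an interval to $\mathbb R^{K-1}$ whose components, together with 1, are linearly independent, then $\alpha(\theta)$ is not very well approximable for almost every $\theta$. This means that, for each $\varepsilon>0$, only finitely many positive integers $q$ satisfy
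$$\operatorname{dist}\big(q\alpha(\theta),\mathbb Z^{K-1}\big)^{K-1}\le q^{-1-\varepsilon}.$$
Apply this to the ratios $\pi_\theta'(x)/\pi_\theta'(1)$, $2\le x\le K$, on each interval where the denominator is nonzero. For almost every $\theta$, it gives (A3) for all sufficiently small $\varepsilon>0$. Theorem 2.1 now yields all three statements. □
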